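# Sharp Error Laws for Sample-Based k-Medoids and k-Means in the Euclidean Plane and in the Maximum Norm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Large data sets are often clustered by solving the problem on a sample with a fixed number $c=n/k$ of points per cluster. PAMAE does this on $m$ samples, keeps the best solution, and refines it on the entire data. Its analysis predicts a relative error below $2/(cm)$.

We determine the true order of this error when the data follow any positive Lipschitz density on a cube, each sample is solved exactly, $c$ exceeds a constant, and $k$ exceeds a fixed power of $c$. In the Euclidean plane, the expected relative error is $\Theta((\log c)/c)$ for k-medoids, k-median and k-means. In the maximum norm, in every dimension $d$, it is $\Theta(c^{-2/3})$ for free centers and $\Theta(c^{-2/\max(d,3)})$ for medoids. Keeping the best of up to $e^{\sqrt k}$ samples does not change these orders. For free centers, and for medoids with $d\le2$, neither does any fixed number of refinement steps.

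**CCS CONCEPTS:** Information systems → Clustering; Theory of computation → Sample complexity and generalization bounds

**KEYWORDS:** k-medoids; k-means; sampling; training ratio; quantization

## 1 INTRODUCTION

Global search for $k$ centers is expensive, so it is commonly run on a sample whose size is linear in $k$. CLARA [14] draws $40+2k$ objects. PAMAE, due to Song, Lee and Han [22], draws five samples of $40k$ objects and follows the search with one refinement step on the entire data. This design raises three questions. How much accuracy is lost with $c$ points per cluster? Are $m$ samples as good as one that is $m$ times larger? Does refinement recover the loss?

### 1.1 State-of-the-Art Bounds

Existing answers fall into three groups.

1. **Fixed number of clusters.** Under regularity conditions, the excess error of the sample optimum is $O(1/n)$ [19, 21]. The constant depends on the curvature of the objective or on a margin between clusters. Both can degenerate as $k$ grows.
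2. **Worst-case and uniform bounds.** The minimax lower bound of Bartlett, Linder and Lugosi [2] for k-means has order $c^{-1/2}$ on the natural error scale $k^{-2/d}$. See [25] for recent work on distribution-free rates. Uniform sampling gives relative error $\varepsilon$ with $\tilde O(k^2/\varepsilon^3)$ points for balanced Euclidean k-median [12], and with $\tilde O(k/\varepsilon^2)$ points for k-means on suitable Gaussian mixtures [11].
3. **Laws in the number of points per cluster.** In vector quantization, $c$ is called the *training ratio*. Its effect has been studied through experiments and one-sided bounds [5, 15]. Equation (4) of [22] gives the value $2/(cm)$. It is derived for the $k$ sampled objects that are best for the entire data, and is then used to predict the error of medoids fitted to a sample.

### 1.2 Contributions

Our results hold for every positive Lipschitz density on $[0,1]^d$, with exact search on each sample. They require $c\ge c_0$, $k\ge c^A$ and $m\le e^{\sqrt k}$, for constants $c_0$ and $A$. In particular, $c$ may stay fixed while $k\to\infty$.

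**Table 1: Order of the expected relative error.**

| Distance | Free centers | Medoids |
|---|---|---|
| Euclidean, $d=2$ | $(\log c)/c$ | $(\log c)/c$ |
| Maximum norm, $d\le3$ (including the line) | $c^{-2/3}$ | $c^{-2/3}$ |
| Maximum norm, $d\ge4$ | $c^{-2/3}$ | $c^{-2/d}$ |

1. We prove matching upper and lower bounds for every entry of Table 1, for both absolute and squared distances (Theorem 4.6).
2. The bounds do not depend on $m$. The uniform distribution on a segment fits the cluster model of [22] exactly. Even there, seeding has error of order $c^{-2/3}$ rather than $1/(cm)$.
3. For free centers, and for medoids with $d\le2$, the same bounds hold after $T$ refinement steps, provided $c\ge c_0(T)$ (Theorem 5.3).

A heuristic explains the rates. Nearly optimal centers form an elastic lattice, which the sample pulls at random. Shifting a row of $\ell$ centers by one spacing gains about $\sqrt{\ell/c}$ on the sample and costs about $1/\ell$ on the entire data. These balance at $\ell=c^{1/3}$, for a loss of $c^{-2/3}$ per center. Rows of cubes can slide past each other, so this exponent persists in the maximum norm. Rows of hexagons cannot. In the Euclidean plane, each of about $\log c$ length scales contributes $1/c$ instead.

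## 2 RELATED WORK

### 2.1 Optimal Quantizers

The optimal density of centers for large $k$ is classical [10], and our division into blocks follows that theory. L. Fejes Tóth [7] proved that hexagons are asymptotically optimal in the plane. Stability versions appear in [3, 6]. Lemma C.1 follows their scheme of a tangent inequality and Euler's formula, and we prove the quadratic form that we need. Combining a lattice labeling with the rigidity theorem of Friesecke, James and Müller [8] is an idea from Theil's work on crystallization [23].

### 2.2 Random Media and Matching

The balance between elasticity and disorder described above is due to Larkin [16] and to Imry and Ma [13]. A logarithm arising from equal contributions of all scales is familiar from planar random matching [1].

### 2.3 Limitations of Existing Analyses

An expansion around one optimal solution requires the sample optimum to be close to it. Nothing guarantees this when $c$ is fixed and $k$ grows. Uniform convergence avoids that assumption, but it ignores the rigidity of good solutions. We therefore bound the sampling noise of every configuration, including those with lattice defects, in terms of its own excess error. To our knowledge, the laws in Table 1 are new.

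## 3 OVERVIEW

The entire data set is modeled by a probability measure $\mu$ on $[0,1]^d$ with a strictly positive Lipschitz density $p$. Fix $z\in\{1,2\}$ and one of two geometries:

- **(E)** the Euclidean norm, with $d=2$;
- **(M)** the maximum norm, with any $d\ge1$.

**Definition 3.1.** The *clustering error* of $k$ centers $\Theta$ is $\phi(\Theta)=\int\mathrm{dist}(x,\Theta)^z\,d\mu(x)$. Its minimum is $\phi^*$, and the *relative error* is $\mathrm{err}(\Theta)=\phi(\Theta)/\phi^*-1$.

**Definition 3.2.** Let $\mathcal S$ consist of $n=ck$ independent points from $\mu$, and let $\phi_{\mathcal S}(\Theta)=n^{-1}\sum_{x\in\mathcal S}\mathrm{dist}(x,\Theta)^z$. A *sample optimum* is any minimizer $\hat\Theta$ of $\phi_{\mathcal S}$ among $k$ points of the cube (*free centers*) or among $k$ points of $\mathcal S$ (*medoids*).

**Algorithm 1** (the procedure of [22], with exact search)

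1. *Phase I.* Draw $m$ independent samples and compute a sample optimum for each. Let $\Theta_0$ be the one with the smallest $\phi$.
2. *Phase II.* For $i=1,\dots,T$, partition the cube by the nearest center of $\Theta_{i-1}$, breaking ties arbitrarily. Move each center to a point of the cube that minimizes the error of its cell. Call the result $\Theta_i$.

Put
$$\psi=\begin{cases}(\log c)/c&\text{in (E)},\\ c^{-2/3}&\text{in (M)},\end{cases}\qquad \varepsilon(c)=\begin{cases}\psi&\text{for free centers},\\ \psi+c^{-2/d}&\text{for medoids}.\end{cases}$$

The letters $a$ and $C$ denote small and large positive constants that depend only on the geometry, $d$, $z$ and $p$. They may change from line to line. We always assume
$$c\ge c_0,\qquad k\ge c^A,\qquad 1\le m\le e^{\sqrt k},\tag{1}$$
where $c_0$ is such a constant and $A$ depends only on $d$. A quantity is *negligible* if it decays faster than every power of $1/c$.

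## 4 PHASE I: PARALLEL SEEDING

### 4.1 Local Model

Let $V$ be the regular hexagon in (E), or the axis-parallel cube in (M), with volume one and center $0$. Let $\Lambda$ be the triangular or integer lattice whose cell is $V$. Put
$$\gamma=\int_V\|x\|^z\,dx,\qquad \tau=z\gamma/d,\qquad \beta=\gamma+\tau.$$

Let $Q$ be a cube of side $L\asymp c^3$. Its *unit cubes* are its dyadic subcubes with side in $(1/2,1]$. Extend a finite multiset $\Theta\subset Q$ periodically, and define
$$f_\Theta(x)=\min\{\mathrm{dist}(x,\Theta),M\}^z,\qquad H(\Theta)=\int_Q(f_\Theta-\beta)+\tau|\Theta|.$$
Here $M\ge2$ is a constant, fixed in Lemma C.1 for (E). When $|\Theta|=|Q|$, the *energy* $H$ is the excess of the truncated error over $\gamma|Q|$. A center is *crowded* if another center lies within distance $3/4$.

Let $\Pi$ be a Poisson process of intensity $c$ on $Q$. The *noise* of a function $g$ is
$$\xi(g)=\int_Qg-\frac1c\sum_{x\in\Pi}g(x).$$

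The following four lemmas are proved in the appendices.

**Lemma 4.1.** *We have $H(\Theta)\ge0$. The number of crowded centers and the volume of $\{x\in Q:\mathrm{dist}(x,\Theta)\ge1\}$ are both at most $CH(\Theta)$.*

**Lemma 4.2.** *For $t\ge1/2$ and $c\ge c_0(t)$, with $C$ independent of $t$,*
$$\mathbb E\sup_\Theta\,[\xi(f_\Theta)-tH(\Theta)]\le Ct^{-1/3}\psi|Q|.$$

**Lemma 4.3.** *Let $\mathrm{opt}$ be the minimum of $c^{-1}\sum_{x\in\Pi}\mathrm{dist}(x,\Theta)^z$ over $\Theta\subset Q$ with $|\Theta|\le|Q|$, without periodic extension. Let $\mathrm{opt}'$ be the minimum when also $\Theta\subset\Pi$. Then*
$$\mathbb E\,\mathrm{opt}\le(\gamma-a\psi)|Q|,\qquad \mathbb E\,\mathrm{opt}'\le(\gamma-a\psi+Cc^{-2/d})|Q|.$$

**Lemma 4.4.** *In (M), $\mathbb E\min_{\Theta\subset\Pi}H(\Theta)\ge ac^{-2/d}|Q|$.*

Lemma 4.3 says that centers can exploit the noise of the sample. Lemma 4.2 limits how much they can gain, and shows that such a gain must be paid for in energy.

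### 4.2 Theoretical Analysis

Divide $[0,1]^d$ into equal cubical blocks $B$ of side $\asymp c^3k^{-1/d}$. Let $p_B$ be the mean of $p$ on $B$. For large $A$, we have $p=(1+O(c^{-3}))p_B$ on $B$. Dilate $B$ to a cube $Q_B$ by the factor $r_B$ given by
$$r_B^d=\frac{k\,p_B^{d/(d+z)}}{\sum_{B'}p_{B'}^{d/(d+z)}|B'|}.$$
Then $\sum_B|Q_B|=k$, and the sample has mean intensity $c_B=np_Br_B^{-d}\asymp c$ in $Q_B$. The number $\lambda=p_Br_B^{-d-z}$ does not depend on $B$.

For $k$ centers $\Theta$, let $\Theta_B\subset Q_B$ be the image of $\Theta\cap B$. Let $\rho=r_B\,\mathrm{dist}(\cdot,\Theta)$, regarded as a function on $Q_B$. Write $\xi_B$ for the noise of the actual sample in $Q_B$, normalized by $c_B$. Put
$$H(\Theta)=\sum_BH(\Theta_B),\qquad \Xi(\Theta)=\sum_B\xi_B(f_{\Theta_B}),$$
$$\Gamma=\sum_B\int_{Q_B}(\rho^z-M^z)_+,\qquad \Gamma_{\mathcal S}=\sum_B\frac1{c_B}\sum_{x\in\mathcal S\cap B}(\rho(x)^z-M^z)_+.$$

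We have $\min\{\rho,M\}^z=f_{\Theta_B}$ except within distance $M$ of $\partial Q_B$. These boundary layers have total volume $O(k/c^3)$. Hence
$$\phi(\Theta)/\lambda=(1+O(c^{-3}))(\gamma k+H+\Gamma).$$
Since $H,\Gamma\ge0$, placing a lattice in each block shows that $\phi^*/\lambda=(1+O(c^{-3}))\gamma k$. Therefore
$$\mathrm{err}(\Theta)=(1+O(c^{-3}))\frac{H+\Gamma}{\gamma k}+O(c^{-3}).\tag{2}$$
Likewise,
$$\phi_{\mathcal S}(\Theta)/\lambda\ge\gamma k+H+\Gamma_{\mathcal S}-\Xi-N_\partial,\tag{3}$$
where each sample point in the boundary layer of $Q_B$ contributes $M^z/c_B$ to $N_\partial$. Thus $\mathbb EN_\partial=O(k/c^3)$. Combining the optimal solutions of the blocks gives
$$\phi_{\mathcal S}(\hat\Theta)/\lambda\le\sum_B\mathrm{opt}_B,\tag{4}$$
with $\mathrm{opt}'_B$ in place of $\mathrm{opt}_B$ for medoids.

**Lemma 4.5.** *Let $Y_B$ be a function of the $N_B$ points in $Q_B$, with $|Y_B|\le c^{10d}(1+N_B)$. Let $\Pi_B$ be Poisson with intensity $c_B$. Then*
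$$\sum_BY_B(\mathcal S)\le\sum_B\mathbb EY_B(\Pi_B)+k/c^2$$
*holds in expectation, and also with probability at least $1-e^{-2\sqrt k}$.*

*Proof.* In this proof the exponents $C$ depend only on $d$. Replace $Y_B$ by its stated upper bound whenever $N_B>2c_B|Q_B|$. This increases $Y_B$ and changes its Poisson mean negligibly.

Moving one sample point now changes the sum by at most $c^C$. By McDiarmid's inequality, the sum exceeds its mean by $k/(2c^2)$ with probability at most $\exp(-k/c^C)$.

Couple the binomial count with a Poisson count, and then couple the locations. This shows that the sample in $Q_B$ and $\Pi_B$ are within total variation distance
$$n\mu(B)^2+Cn\mu(B)\,\mathrm{diam}(B)\le c^Ck^{-1/d}.$$
Under both laws, $\mathbb EY_B^2\le c^C$. By Cauchy–Schwarz, the two means differ by at most $c^Ck^{-1/(2d)}$. Summing over at most $k$ blocks and taking $A$ large proves the lemma. □

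Lemma 4.5 applies to $N_\partial$, to the quantities in Lemmas 4.2–4.4, and to their negatives.

**Theorem 4.6.** *In geometry (E) or (M), under (1), the output of Phase I satisfies*
$$a\,\varepsilon(c)\le\mathbb E\,\mathrm{err}(\Theta_0)\le C\varepsilon(c).$$
*Moreover, $\mathrm{err}(\Theta_0)\ge a\,\varepsilon(c)$ with probability at least $1-Ce^{-\sqrt k}$.*

*Proof. Upper bound.* It suffices to treat one sample. Combine (3), (4), Lemma 4.3, and Lemma 4.2 with $t=1/2$. For $\hat\Theta$ this gives
$$\mathbb E[H/2+\Gamma_{\mathcal S}]\le Ck\,\varepsilon(c).\tag{5}$$
By (2), it remains to bound $\mathbb E\Gamma$.

Measure distances in units of $k^{-1/d}$, and let $R$ be the largest distance from a sample point to $\hat\Theta$. By packing, more than half of the centers have another center within distance $C$. At least half serve at most $2c$ points. Move a center with both properties to the farthest sample point. Optimality gives $R^z\le2c((R+C)^z-R^z)$, so $R\le Cc$. Consequently
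$$\rho(x)\le Cc+Ck^{1/d}\mathrm{dist}(x,\mathcal S).\tag{6}$$
The last term has bounded moments of every order, because $p$ is bounded below.

By Lemma 4.1, the region $M<\rho\le4M$ contributes at most $CH+Ck/c^3$ to $\Gamma$. If $\rho(x)>4M$, every sample point in the unit cube of $x$ has $\rho^z-M^z\ge a\rho(x)^z$. So the remaining contribution of unit cubes holding at least half their expected number of points is at most $C\Gamma_{\mathcal S}$. A unit cube holds fewer points with negligible probability, and (6) bounds its contribution in that case. Thus
$$\mathbb E\Gamma\le C\,\mathbb E[H+\Gamma_{\mathcal S}]+Ck/c^3,$$
and (5) completes the upper bound.

*Lower bound.* First suppose that the centers are free or that $d\le2$. In the latter case $c^{-2/d}=o(\psi)$. By (3), (4) and Lemma 4.3, there is a constant $a_0>0$ such that
$$\Xi(\hat\Theta)\ge a_0k\psi.\tag{7}$$
By Lemma 4.2 with a sufficiently large constant $t$,
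$$\Xi(\Theta)\le tH(\Theta)+a_0k\psi/4\qquad\text{for every }\Theta.\tag{8}$$
By Lemma 4.5, both statements hold with probability at least $1-Ce^{-2\sqrt k}$. They give $H(\hat\Theta)\ge3a_0k\psi/(4t)$.

For medoids with $d\ge3$, we have $\varepsilon(c)\asymp c^{-2/d}$. Lemmas 4.4 and 4.5 then give $H(\hat\Theta)\ge ak\,\varepsilon(c)$ with the same probability.

In both cases, apply (2) and take a union bound over the $m$ samples. □

## 5 PHASE II: PARALLEL REFINEMENT

Refinement uses the entire data, but it moves the centers only slightly. We show that the refined centers still fit the noise of the sample. By (8), they must then still have large energy.

**Lemma 5.1.** *Let $K$ be the ball of radius $1/4$ about $0$. The function $y\mapsto\int_K\|x-y\|^z\,dx$ is strongly convex near $0$.*

*Proof.* By the divergence theorem, its Hessian is $\int_{\partial K}(\nabla\|\cdot\|^z)(x-y)\,\nu(x)^{\mathsf T}$, where $\nu$ is the outer normal. This is continuous at $y=0$ by dominated convergence. At $y=0$ it is a positive multiple of $\int_{\partial K}\nu\nu^{\mathsf T}$. □

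In the local model, let $D(\Theta,\Theta')=\sum_U\sup_U|f_\Theta-f_{\Theta'}|^2$, summed over unit cubes.

**Lemma 5.2.** *For every $s>0$,*
$$\mathbb E\sup_{\Theta,\Theta'}\big[\xi(f_\Theta-f_{\Theta'})-s\big(H(\Theta)+H(\Theta')+D(\Theta,\Theta')\big)\big]\le C_s|Q|/c.$$

*Proof.* At most $C(H(\Theta)+H(\Theta'))$ unit cubes lie within distance $M$ of a crowded center of either set. Lemma A.1 handles these cubes.

On any other cube $U$, only boundedly many centers matter. Let $\Delta_U=\sup_U|f_\Theta-f_{\Theta'}|$. The functions $(f_\Theta-f_{\Theta'})/\Delta_U$ are bounded by one on $U$. They belong to a semialgebraic family of bounded complexity with boundedly many parameters, so their subgraphs have bounded VC dimension [9].

For such a class, the supremum of the centered sum over $N$ independent points has second moment at most $CN$ [24, Theorems 2.6.7 and 2.14.1]. Let $Z_U$ be the supremum of the noise over the class. Conditioning on the Poisson count, whose variance is at most $c$, gives $\mathbb EZ_U^2\le C/c$. The cube contributes at most $Z_U\Delta_U\le s\Delta_U^2+Z_U^2/(4s)$. □

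**Theorem 5.3.** *In geometry (E) or (M), suppose that the centers are free or that $d\le2$. Assume (1) and $c\ge c_0(T)$. Then*
$$a\psi\le\mathbb E\,\mathrm{err}(\Theta_T)\le C\psi,$$
*with $a$ and $C$ independent of $T$.*

*Proof.* Refinement never increases $\phi$, so the upper bound follows from Theorem 4.6. By Markov's inequality, $\mathrm{err}(\Theta_0)\le C\psi$ with probability at least $3/4$. On this event, (2) gives $H(\Theta_i)\le Ck\psi$ for all $i$.

Consider one step, and let $\delta_\theta$ be the displacement of the center $\theta$ in units of $k^{-1/d}$. Call a center *isolated* if it is not crowded and lies at distance more than one from the boundary of its dilated block. By Lemma 4.1 and packing, all but $Ck\psi$ centers are isolated.

The cell of an isolated center contains a ball of radius $1/4$ in the dilated block. As a function of the center, the error of this cell is therefore a convex function plus a multiple, of order $\lambda$, of the function in Lemma 5.1. Moving to a minimizer saves at least $a\lambda\min\{1,\delta_\theta\}^2$. The total saving is at most $C\lambda k\psi$. Hence $\sum_\theta\min\{1,\delta_\theta\}^2\le Ck\psi$. For the displacements over all $T$ steps, the same sum is at most $CT^2k\psi$.

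Outside the boundary layers, moving one center affects boundedly many unit cubes, each by at most $C\min\{1,\delta_\theta\}$. Thus
$$\sum_BD\big((\Theta_0)_B,(\Theta_T)_B\big)\le CT^2k\psi.$$

With probability at least $1-Ce^{-\sqrt k}$, all $m$ samples satisfy (7), (8), and the bound obtained from Lemmas 5.2 and 4.5. For the selected sample,
$$\Xi(\Theta_T)\ge a_0k\psi-sCT^2k\psi-C_sk/c\ge a_0k\psi/2.$$
Here we take $s$ small and then $c$ large, using $c\psi\to\infty$. By (8), $H(\Theta_T)\ge a_0k\psi/(4t)$. This holds with probability at least $1/2$, and (2) completes the proof. □

## 6 CONCLUSION

In the range (1), an expected relative error of $\varepsilon$ after exact search on samples takes $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ points per cluster in the Euclidean plane. In the maximum norm, it takes $\Theta(\varepsilon^{-3/2})$ for free centers and $\Theta(\varepsilon^{-\max(d,3)/2})$ for medoids.

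The lower bounds concern this procedure, not all estimators. Our constants are not explicit, so they do not assess the particular choice $c=40$. We leave open the Euclidean case with $d\ge3$, where even the optimal configuration is unknown (see [20]). We also leave open the effect of refining medoids when $d\ge3$.

## A PROBABILISTIC LEMMAS

**Lemma A.1.** *Fix $K,\eta>0$. There is a random variable $Y\ge0$ with $\mathbb EY\le C_{K,\eta}|Q|/c$ and the following property. If $g$ is bounded by $K$, is $K$-Lipschitz on each unit cube, and vanishes outside $j$ unit cubes, then $\xi(g)\le\eta j+Y$.*

*Proof.* Let $Z_U$ be the supremum of $|\xi(g1_U)|$ over bounded Lipschitz functions as above. Take a finite $\eta/4$-net of these functions in the supremum norm. Then
$$Z_U\le\eta/2+\eta|\xi(1_U)|/4+\max_{g\in\text{net}}|\xi(g1_U)|.$$
Each noise term has variance $O(1/c)$, and $(x-\eta/2)_+\le x^2/(2\eta)$. Take $Y=\sum_U(Z_U-\eta)_+$. □

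**Lemma A.2.** *Let $F_i$ be uniformly bounded functions and $\mathrm{pen}_i\ge0$ deterministic penalties. Let $\Pi^*$ be Poisson with intensity $2c$, with independent standard normal marks $g_x$. Put $X_i=\sqrt{\pi/2}\,c^{-1}\sum_{x\in\Pi^*}g_xF_i(x)$.*

*(a) The mean of any convex nondecreasing function of $\sup_i[\xi(F_i)-\mathrm{pen}_i]$ does not decrease when $\xi(F_i)$ is replaced by $X_i$.*

*(b) Suppose that vectors $w_i(y)$, indexed by a finite grid of constant mesh, satisfy*
$$|F_i(x)-F_j(x)|\le C\max_{\|y-x\|\le C}|w_i(y)-w_j(y)|.\tag{9}$$
*Then, conditionally on $\Pi^*$,*
$$\mathbb E\sup_i[X_i-\mathrm{pen}_i]\le\mathbb E\sup_i\Big[\sum_y\langle\zeta_y,w_i(y)\rangle-\mathrm{pen}_i\Big].$$
*Here all coordinates of the $\zeta_y$ are independent centered normal variables. Those of $\zeta_y$ have variance $CN_y/c^2$, where $N_y$ counts the points of $\Pi^*$ within distance $C$ of $y$.*

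*Proof.* For (a), write $\int F_i$ as an expectation over an independent copy of $\Pi$ and apply Jensen's inequality. The two copies form $\Pi^*$ with independent random signs. A second use of Jensen's inequality replaces the signs by normal variables.

For (b), squaring (9) and summing over $\Pi^*$ shows that the second process has larger increment variances. The Sudakov–Fernique inequality, which holds for Gaussian processes with equal means [4], compares the expected suprema. □

## B LEMMAS 4.1, 4.2 AND 4.4 IN THE MAXIMUM NORM

### B.1 Proof of Lemma 4.1

Here $\beta=2^{-z}$. The function $h_\theta(x)=(\beta-\|x-\theta\|^z)_+$ has integral $\tau$, so
$$H=\int_Q\Big[(f_\Theta-\beta)_++\sum_\theta h_\theta-\max_\theta h_\theta\Big].\tag{10}$$
This proves $H\ge0$ and the volume bound.

Fix $\sigma>0$. For each center $\theta$ that has another center within $1-\sigma$, choose one and call it $\theta'$. The integrand in (10) is at least $\frac12\sum\min\{h_\theta,h_{\theta'}\}$, summed over these centers. Each term has integral at least $a_\sigma>0$. So there are at most $C_\sigma H$ such centers, and $\sigma=1/4$ gives the lemma. □

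Let $N(x)$ be the number of cubes $\theta+V$ that contain $x$. We also need
$$\int_Q|N-1|\le C(\delta|Q|+H/\delta)\qquad(0<\delta\le1/4).\tag{11}$$
To prove it, let $N^\pm(x)$ count the centers within distance $1/2\pm\delta$ of $x$. Then
$$|N-1|\le(N^--1)_++1_{\{N^+=0\}}+(N^+-N^-).$$
By (10), the first two terms integrate to at most $CH/\delta$. The third integrates to at most $C\delta|\Theta|$, and $\tau|\Theta|\le H+\beta|Q|$.

### B.2 Phases

In a tiling by unit cubes, consider the cubes that meet a generic line parallel to $e_j$. The $j$-th coordinates of their centers agree modulo one. We use a stable version of this classical fact.

Put $G_j=\sum_\theta e^{2\pi i\theta_j}1_{\theta+V}$, summed over the periodic extension of $\Theta$. The measure $\partial_j1_{\theta+V}$ is supported on $x_j=\theta_j\pm1/2$, where $e^{2\pi ix_j}=-e^{2\pi i\theta_j}$. Therefore
$$\partial_jG_j=-e^{2\pi ix_j}\,\partial_j(N-1).\tag{12}$$

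Let $r=1/(100d)$, and let $\chi$ be a smooth probability density supported in $\|x\|\le r$. Use the grid of points of $r\mathbb Z^d$ within distance $M+1$ of $Q$. Let $w_j(y)$ be $(G_j*\chi)(y)$, projected onto the complex disc of radius two.

Integration by parts in (12) gives $|\partial_j(G_j*\chi)(x)|\le C\int_{\|x'-x\|\le r}|N-1|$. By (11),
$$\mathrm{TV}(w):=\sum_j\sum_y|w_j(y+re_j)-w_j(y)|\le C(\delta|Q|+H/\delta).\tag{13}$$

Call a unit cube $U$ *good* if no center within $M+3$ of $U$ has another center within $1-\sigma$. Near a good cube, the cubes of side $1-\sigma$ about the centers are disjoint, so $N*\chi\le1+C\sigma$. Fix $\sigma\le1/100$ so that this is at most $1+1/(2d)$. At most $CH$ unit cubes are not good.

If a grid point $y$ is within $M+1$ of a good cube and $\theta$ is a center, then
$$\|y-\theta\|\le0.4\quad\Longrightarrow\quad w_j(y)=e^{2\pi i\theta_j}\ \text{ for all }j.\tag{14}$$

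**Lemma B.1.** *Let $U$ be good for both $\Theta$ and $\Theta'$, with phases $w$ and $w'$. Then $|f_\Theta-f_{\Theta'}|\le C\|w-w'\|_U$ on $U$, where $\|\cdot\|_U$ is the maximum over grid points within $M+1$ of $U$.*

*Proof.* By symmetry, it suffices to bound $f_{\Theta'}(x)-f_\Theta(x)$ when the nearest center $\theta\in\Theta$ is within $M$ of $x$. Take a grid point $y$ within $r$ of $\theta$.

If some $\theta'\in\Theta'$ is within $0.4$ of $y$, then (14) gives $\|\theta-\theta'\|\le\|w-w'\|_U$, which suffices.

Otherwise, each center $\theta'$ contributing to $w'(y)$ has a coordinate with $0.4<|\theta'_j-y_j|\le0.51$. Its cosine $\cos2\pi(\theta'_j-y_j)$ is negative, so
$$\sum_j\mathrm{Re}\big(w'_j(y)e^{-2\pi iy_j}\big)\le(d-1)\Big(1+\frac1{2d}\Big)\le d-\frac12.$$
The same sum for $w$ is at least $d-1/4$. Thus $\|w-w'\|_U\ge a$, and the claim follows because $f_{\Theta'}$ is bounded. □

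### B.3 Proof of Lemma 4.2

For $x\in U$, define the McShane-type extension
$$F_\Theta(x)=\min\Big\{M^z,\ \inf_{\Theta':\,U\text{ good for }\Theta'}\big[f_{\Theta'}(x)+C\|w-w'\|_U\big]\Big\}.$$
It is Lipschitz on $U$, satisfies (9), and equals $f_\Theta$ on good cubes. By Lemma A.1, $\xi(f_\Theta)\le\xi(F_\Theta)+H/4+Y$. By (13),
$$tH/2\ge2s\,\mathrm{TV}(w)-Ct\delta^2|Q|,\qquad s=at\delta.$$

Apply Lemma A.2 with penalty $2s\,\mathrm{TV}(w)$. We bound the resulting supremum separately for the real and imaginary parts of each $w_j$, on each grid line parallel to $e_j$. For independent centered $\zeta_i$ of total variance $v$, we claim that
$$\mathbb E\sup_{|w_i|\le2}\Big[\sum_i\zeta_iw_i-s\sum_i|w_{i+1}-w_i|\Big]\le2v/s+2s.\tag{15}$$

Cut the line whenever the sum of the $\zeta_i$ since the last cut exceeds $s$ in absolute value. By summation by parts, a piece with sum $S$ contributes at most $2|S|$. This is at most $2S^2/s$ for a completed piece, and at most $2s$ for the unfinished one. Moreover, $\mathbb E\sum S^2=v$, because each $\zeta_i$ is independent of the partial sum preceding it. This proves (15).

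Summing over the lines and averaging over $\Pi^*$ gives
$$\mathbb E\sup_\Theta[\xi(f_\Theta)-tH]\le C|Q|\Big(\frac1{ct\delta}+t\delta^2+\frac{t\delta}L+\frac1c\Big).$$
Take $\delta=(t^2c)^{-1/3}$. □

### B.4 Proof of Lemma 4.4

Let $\delta=a_1c^{-1/d}$, with $a_1$ to be chosen, and suppose that $H(\Theta)\le\delta^2|Q|$. By (11) and (13), $|\Theta|\ge(1-C\delta)|Q|$ and $\mathrm{TV}(w)\le C\delta|Q|$. At most $CH$ centers lie outside good cubes, so at least $|Q|/2$ lie in good cubes. Mark a grid point within $r$ of each of these.

Record the marks, and record the real and imaginary parts of $w$ rounded to multiples of $\delta$. Along the grid lines, the successive differences are integers, in units of $\delta$, with total absolute value at most $C|Q|$. The initial values have $(C/\delta)^{CL^{d-1}}$ possibilities. So for large $c$ there are at most $e^{C|Q|}$ records, with $C$ independent of $a_1$.

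By (14), a record locates each marked center within $C\delta$. If $\Theta\subset\Pi$, then $\Pi$ meets at least $|Q|/2$ prescribed disjoint cubes of volume $(C\delta)^d$. The probability that this happens for some record is at most
$$e^{C|Q|}(Cc\delta^d)^{|Q|/2}.$$
This is at most $1/2$ for small $a_1$. □

## C LEMMAS 4.1 AND 4.2 IN THE EUCLIDEAN PLANE

### C.1 Stability of Hexagons

**Lemma C.1.** *There are constants $\kappa,e_0>0$ and $M\ge2$ with the following property. For a convex $\nu$-gon $P$ containing $0$ in its interior, put*
$$e(P)=\int_P\big(\min\{|x|,M\}^z-\beta\big)+\tau+\kappa(\nu-6).$$
*Then $e(P)\ge0$ and $|P|\le C(1+e(P))$. If $e(P)\le e_0$, then $P$ is a hexagon whose vertices are within $C\sqrt{e(P)}$ of those of a rotation of $V$.*

*Proof.* First ignore the truncation, and put $q=z+2$. Cut $P$ into triangles with apex $0$. Describe one by its height $h$, its apex angle $2\alpha$, and the angle $\omega$ between its bisector and its altitude. With $I_j=\int_{\omega-\alpha}^{\omega+\alpha}\sec^j$, the integral of $|x|^z-\beta$ over the triangle is
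$$h^qI_q/q-\beta h^2I_2/2.$$
This has a unique, nondegenerate minimum in $h$. The minimum is $-W(\alpha,\omega)$, where $W$ is a positive constant times $I_2^{q/z}I_q^{-2/z}$.

*Dependence on $\omega$.* Let $g(s)=(1+s^2)^{z/2}$ and $s_\pm=\tan(\omega\pm\alpha)$. For $\omega>0$,
$$\partial_\omega\log W=\frac{2q}z\left(\frac{\int_{|s_-|}^{s_+}s\,ds}{\int_{s_-}^{s_+}ds}-\frac{\int_{|s_-|}^{s_+}s\,g\,ds}{\int_{s_-}^{s_+}g\,ds}\right)<0,$$
because $g$ increases with $|s|$. As $W$ is even in $\omega$, it strictly decreases in $|\omega|$.

*Dependence on $\alpha$.* At $\omega=0$, put $s=\tan\alpha$ and
$$\Delta=\frac{\partial_\alpha I_q}{I_q}-\frac{\partial_\alpha I_2}{I_2}=(1+s^2)\Big(\frac{g(s)}{\int_0^sg}-\frac1s\Big).$$
Using $\partial_\alpha^2I_j=\partial_\omega^2I_j=js\,\partial_\alpha I_j$, we obtain
$$\frac{\partial_\omega^2W}W=-\frac{2q}z\,s\Delta,\qquad \frac{\partial_\alpha^2W}W=-\frac{2q}{z^2}\Delta(zs-\Delta),\qquad \partial_\alpha\partial_\omega W=0.$$
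Since $g$ increases, $\Delta>0$. The ratio $(sg)'/g=1+zs^2/(1+s^2)$ also increases. Hence $sg(s)<(1+zs^2/(1+s^2))\int_0^sg$, which says that $\Delta<zs$. So $W(\cdot,0)$ is strictly concave, and the Hessian of $W$ at $(\pi/6,0)$ is negative definite.

*Summing the triangles.* Let $\kappa+\kappa'\alpha$ be the tangent to $W(\cdot,0)$ at $\pi/6$. Since $W(0+,0)=0$, we have $\kappa>0$. Define the *deficit* of a triangle as its integral plus $\kappa+\kappa'\alpha$.

The deficit is nonnegative and vanishes for a single equilateral triangle. It grows quadratically near that triangle and is bounded away from zero outside any neighborhood of it. The function $\gamma x^{1+z/2}-\beta x$ has its minimum $-\tau$ at $x=1$. So this triangle is one sixth of $V$, and $6W(\pi/6,0)=\tau$.

The half-angles sum to $\pi$, so the deficits sum to the untruncated $e(P)$. This proves nonnegativity and closeness to $V$ without truncation. In particular, the untruncated $e(P)$ is bounded away from zero when $\nu=3$. Shrinking such a $P$ to a point gives $\tau-3\kappa>0$.

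*Truncation.* Since $\beta<1$, we have $e(P)\ge a|P|-C$ for every $M\ge1$. It remains to bound $e(P)$ away from zero when $P$ leaves the disc of radius $M$. If $P$ meets the unit disc in area at most $(\tau-3\kappa)/2$, then $e(P)\ge(\tau-3\kappa)/2$. Otherwise this intersection contains a disc of fixed radius. Convexity then gives $|P|\ge a(M-1)$, so $e(P)\ge1$ for large $M$. □

*Proof of Lemma 4.1.* A repeated center adds $\tau$ to $H$ without changing $f_\Theta$, so we may assume that the centers are distinct. Let $e_\theta$ be the value of $e$ on the Voronoi cell of $\theta$, translated to the origin. By Euler's formula on the torus, the cells have at most six sides on average. Thus $0\le\sum e_\theta\le H$.

Decrease $e_0$ to a sufficiently small constant, and call a cell *regular* if $e_\theta\le e_0$. Let $\mathfrak m$ be $\sum e_\theta\delta_\theta$ plus Lebesgue measure outside the regular cells. Lemma C.1 gives
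$$\mathfrak m(Q)\le CH,\tag{16}$$
which also holds for empty $\Theta$. Crowded centers have irregular cells, and points at distance at least one from $\Theta$ lie outside the regular cells. □

### C.2 Squares Without Defects

For a dyadic square $J$, let $J^{+b}$ be its enlargement by $b$ on every side. Call $J$ *good* for $\Theta$ if $\mathfrak m(J^{+20})\le e_0$. Let $Z_J$ be the supremum of $\xi(f_\Theta1_J)$ over all such $\Theta$.

We use the following rigidity theorem [8]. For a square $\Omega$ and $v\in W^{1,2}(\Omega;\mathbb R^2)$, there is a rotation $R$ such that
$$\int_\Omega|\nabla v-R|^2\le C\int_\Omega\mathrm{dist}(\nabla v,SO(2))^2.$$
The constant does not depend on the size of $\Omega$.

**Lemma C.2.** *There is a constant $K$ such that every dyadic square $J$ of side $s\in(1/2,c]$ satisfies $\mathbb E(Z_J-Ks\sqrt\psi)_+\le c^{-3}$.*

*Proof. Labeling.* Suppose that $J$ is good. All centers in $J^{+20}$ have regular cells, and some regular cell meets $J$. Passing from cells to their neighbors shows that regular cells cover $J^{+15}$. Their dual Delaunay triangles cover $J^{+10}$, with six at every vertex. A triangle at $\theta$ is within $C\sqrt{e_\theta}$ of a congruent copy of a triangle of $\Lambda$.

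Map one triangle affinely onto a triangle of $\Lambda$, preserving orientation, and continue across edges. Continuation around a vertex is consistent because exactly six triangles meet there. Since the square is simply connected, this defines a continuous map $v$ on $J^{+10}$. It is 2-Lipschitz, and $\int\mathrm{dist}(\nabla v,SO(2))^2\le Ce_0$.

Rigidity gives a rotation $R$ with $\int|\nabla v-R|^2\le C$. After increasing $C$, we may take $R$ from a fixed $1/s$-net of at most $Cs$ rotations.

Let $w$ be the restriction of $v$ to a grid of mesh $1/100$ in $J^{+5}$, and write $w(y)=Ry+u(y)$. Translate $v$ by a lattice vector so that the mean $\bar u$ is bounded. Since $\nabla v$ is constant on triangles whose areas are bounded below,
$$|\bar u|^2+\sum_{y\sim y'}|u(y)-u(y')|^2\le C,\tag{17}$$
where the sum runs over grid edges.

*Recovering the centers.* We verify (9) on $J$. Let $v$ and $v'$ come from $\Theta$ and $\Theta'$. Let $\Delta$ be the maximum of $|w-w'|$ within distance four of $x\in J$. We may assume that $\Delta\le1/100$.

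Take a Delaunay triangle $P$ at the center $\theta\in\Theta$ nearest to $x$, and consider the disc of radius $0.1$ about its barycenter. On this disc, $v'$ stays within $0.25$ of the barycenter of $v(P)$. The inradius of $v(P)$ exceeds $0.3$, and $v'$ maps edges to lattice edges. So the disc lies in a single triangle $P'$ of $\Theta'$, and $v'(P')=v(P)$.

Both maps are affine on the disc, and they agree within $\Delta$ at the corners of a grid square. Their affine inverses therefore differ by at most $C\Delta$ on $v(P)$. Thus $P'$ has a vertex within $C\Delta$ of $\theta$. By symmetry, $|f_\Theta(x)-f_{\Theta'}(x)|\le C\Delta$.

*Bounding the noise.* Apply Lemma A.2 without penalties. Except on an event whose contribution is negligible, every unit square contains at most $4c$ points of $\Pi^*$. Condition on such a $\Pi^*$.

The eigenvalues of the grid Laplacian are comparable to $|j|^2/s^2$, for $j\in\mathbb Z^2\cap[0,Cs]^2$. Fix $R$ and apply Cauchy–Schwarz to (17) in the eigenbasis. The expected Gaussian supremum is at most
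$$\frac C{\sqrt c}\Big(s^2+\sum_{j\ne0}\frac{s^2}{|j|^2}\Big)^{1/2}\le Cs\sqrt\psi.$$
Each variable $X_i$ has variance at most $Cs^2/c$. By Gaussian concentration, the supremum exceeds its mean by $bs/\sqrt c$ with probability at most $e^{-ab^2}$. Take a union bound over the $Cs$ rotations, and integrate this tail from a large multiple of $\sqrt{\log c}$. □

### C.3 Proof of Lemma 4.2

Start with the dyadic squares of some side $\ell\le c$. Subdivide every square that is not good, stopping at unit squares. By (16) and bounded overlap, at most $CH$ squares of each size are not good.

The resulting partition has at most $|Q|/\ell^2$ good squares of side $\ell$, at most $CH$ good squares of each smaller size, and at most $CH$ remaining unit squares. Apply Lemma A.1 to the last group, and sum the sides of the others geometrically. This gives
$$\xi(f_\Theta)\le K\sqrt\psi\,\big(|Q|/\ell+C\ell H\big)+H/4+Y+\sum_J(Z_J-Ks_J\sqrt\psi)_+.$$
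The last sum runs over all dyadic squares with side $s_J\in(1/2,\ell]$. The last two terms do not depend on $\Theta$, and their mean is $O(|Q|/c)$.

Choose $\ell\asymp t/\sqrt\psi$ with $CK\ell\sqrt\psi\le t/2$. Then
$$\mathbb E\sup_\Theta[\xi(f_\Theta)-tH]\le C|Q|(\psi/t+1/c),$$
which suffices for $c\ge c_0(t)$. □

## D PROOF OF LEMMA 4.3

We let each sample point pull a large piece of the lattice toward itself.

**Construction.** Put $\ell=c^{1/3}$. For $b\in\Lambda$, define
$$K(b)=\begin{cases}\big(\log\frac{\ell}{1+|b|}\big)_+&\text{in (E)},\\[2pt] (\ell-|b_1|)_+\,1_{\{b_2=\dots=b_d=0\}}&\text{in (M)}.\end{cases}$$
Write $b\sim b'$ for nearest neighbors in (E), and for $b-b'=\pm e_1$ in (M). In both cases, neighboring values of $K$ differ by at most $C$, and
$$K(0)\asymp c\psi,\qquad \sum_{b\sim b'}(K(b)-K(b'))^2\le Cc\psi,\qquad \sum_bK(b)^2\le Cc.$$

Split $\Pi$ at random into independent Poisson processes $\Pi_1$ and $\Pi_2$ of intensity $c/2$. Let $b(x)$ be the lattice site whose cell contains $x$, and let $\mathrm{sgn}(x)$ be the sign of $(x-b(x))_1$. Call $x$ *interior* if $b(x)$ is at distance at least $3\ell$ from $\partial Q$. For a small constant $t$, set
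$$u(b)=\frac tc\sum_{x\in\Pi_1\text{ interior}}\mathrm{sgn}(x)\,K(b-b(x)).$$
The fields $u$ and $-u$ have the same law, and
$$\mathbb Eu(b)^2\le Ct^2,\qquad \mathbb E(u(b)-u(b'))^2\le Ct^2\psi\quad(b\sim b').\tag{18}$$

By Bernstein's inequality, all neighboring differences are at most $1/100$, except with negligible probability. We work on this event, which is invariant under $u\mapsto-u$. Events of negligible probability may be discarded, because $\mathrm{opt}$ and $\mathrm{opt}'$ are at most $CL^z|\Pi|/c$.

For each site with $b+V\subset Q$, place a center
$$\theta_b=b+u(b)e_1+\zeta_b.$$
This uses at most $|Q|$ centers. For free centers, $\zeta_b=0$. For medoids, fix a small constant $\eta\le1/100$. Let $\zeta_b$ lead to the nearest point of $\Pi_2$ within distance $\eta$, and set it to zero if there is none. The latter happens for some $b$ with negligible probability.

The balls searched are disjoint and lie in $Q$. So, given $\Pi_1$, the $\zeta_b$ are independent and have a fixed symmetric law, with $\mathbb E|\zeta_b|^2\le Cc^{-2/d}$.

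**Error on the whole cube.** Extend $u$ piecewise linearly on the lattice triangles in (E). In (M), extend it linearly along each row of cubes parallel to $e_1$, and constantly across the row. The map $x\mapsto x+u(x)e_1$ is a bijection of $Q$ with Jacobian $1+\partial_1u$.

Assigning the image of $b+V$ to $\theta_b$ costs
$$\int_V\|y+h(y)\|^z(1+j(y))\,dy,$$
where $h(y)=(u(b+y)-u(b))e_1-\zeta_b$ and $j(y)=\partial_1u(b+y)$. Let $\Delta=\sup_V(|h|+|j|)$.

The pair $(h,j)$ is symmetric in law, so we may average the integral with its value at $(-h,-j)$. The terms containing $j$ then contribute $O(\Delta^2)$. In (E), the second difference $\|y+h\|^z+\|y-h\|^z-2\|y\|^z$ is at most $C\Delta^2/|y|$. In (M), it is at most $C\Delta^2$ outside a set of volume $C\Delta$, and at most $C\Delta$ on that set. In both cases the average is at most $\gamma+C\Delta^2$. By (18),
$$\mathbb E\int_Q\mathrm{dist}(x,\Theta)^z\,dx\le|Q|\big(\gamma+Ct^2\psi+C\,\mathbb E|\zeta_b|^2+C/L\big).\tag{19}$$

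**Error on the sample.** The Mecke formula [17] states that
$$\mathbb E\sum_{x\in\Pi_i}g(x,\Pi_i)=\frac c2\int_Q\mathbb E\,g(x,\Pi_i\cup\{x\})\,dx.$$
We therefore compare the cost of $x$ before and after inserting it. Inserting $x$ into $\Pi_2$ either leaves $\Theta$ unchanged or makes $x$ a center, so its cost does not increase. Inserting a non-interior point into $\Pi_1$ changes nothing.

Now insert an interior point $x$ into $\Pi_1$. The conditional law of $(\zeta_b)$ is unchanged, so we may keep these variables fixed. Every center moves by at most $\delta=tK(0)/c$, and $\theta_{b(x)}$ moves by exactly $\delta\,\mathrm{sgn}(x)e_1$. The cost of $x$ changes by at most $C\delta$.

Put $y=x-b(x)$, and suppose that:

- $y$ is at distance at least $10\eta$ from $\partial V$ and from $\{y_1=0\}$;
- $|u|\le\eta$ at all sites within distance three of $b(x)$.

Then $\theta_{b(x)}$ is a nearest center to $x$ before the insertion. The centers of more distant sites cannot compete, by the bound on neighboring differences. Since $\theta_{b(x)}$ moves toward $x$ in the first coordinate, the cost does not increase. If also $\|y-e_1/4\|\le1/20$, it decreases by at least $a\delta$.

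The first condition excludes a volume of at most $C\eta$ in $V$. By (18), the second fails with probability at most $Ct^2/\eta^2$. So the expected change, averaged over an interior cell, is at most
$$\delta\,(-a+C\eta+Ct^2/\eta^2)\le-at\psi,$$
once $\eta$ and then $t$ are small. Interior cells fill at least half of $Q$. Together with (19), this bounds the expected sample cost by
$$|Q|\big(\gamma-at\psi+Ct^2\psi+C\,\mathbb E|\zeta_b|^2+C/L\big).$$
A sufficiently small constant $t$ gives both claims. □
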